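# Drift Estimation From $\widetilde\rho$-Mixing Sequences: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Arfi (2008) states that a kernel estimate of the discrete drift of a $\widetilde\rho$-mixing diffusion converges almost surely, uniformly on expanding intervals $C_n$. We show that this statement is false, already for the Ornstein–Uhlenbeck process. We prove it after replacing the bandwidth condition $n^{1-\xi}h_n/\log n\to\infty$ by $n^{1-\xi}h_n\lambda_n/\log n\to\infty$. Here $\lambda_n$ is the minimum on $C_n$ of the stationary density divided by one plus the conditional variance. If the diffusion coefficient is bounded away from zero, then $nh_n\lambda_n\to\infty$ is necessary, so the correction is sharp on the scale of powers of $n$. The convergence proof examines the sign of a single sum and imports no inequality for mixing sequences. The sampling step is fixed throughout.

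**Keywords:** *Almost sure convergence, Diffusion equation, Kernel estimate, Expanding compact sets, $\widetilde\rho$-mixing.*

## 1. Introduction

Consider a stationary solution, with marginal density $f$, of

$$dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad t\ge0,$$

where $W$ is a standard Brownian motion independent of $X_0$, the coefficients are Lipschitz, and $\sigma>0$. The process is observed at equally spaced times, and its mean increment is to be estimated as a function of its position.

Pham [16] studied kernel estimates of the drift in quadratic mean. Arfi [1] stated almost sure uniform convergence on intervals increasing to $\mathbb R$ under $\widetilde\rho$-mixing, and considered the analogous regression problem in [2]. The closest general result we know is that of Hansen [7], who treats the numerator and denominator of the estimate separately under strong mixing. On a set where $f\ge\gamma_n$, his bound tends to zero only if $nh_n\gamma_n^2/\log n\to\infty$, where $h_n$ is the bandwidth.

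**The theorem of [1] cannot be proved as printed, because it is false.** Its hypotheses let the intervals reach points where the expected number of observations within one bandwidth tends to zero. We give a counterexample, correct the bandwidth condition, and prove the corrected theorem.

Three choices keep the proof short.

* We bound the estimate through the sign of one sum, so no convergence result for the density estimate is needed. This device is classical in M-estimation (Huber [9]; for kernel M-smoothers see Collomb and Härdle [5]).
* We truncate the noise from above only. This can only lower the mean, so there is no truncation bias to estimate.
* We use the Markov property to derive the one exponential bound we need, without coupling or a Rosenthal inequality.

The dependence condition is Bradley's (see [3]). For a sequence $(U_j)$, let $\widetilde\rho(k)$ be the supremum of $\operatorname{corr}(F,G)$ over square-integrable functions $F$ of $(U_i)_{i\in I}$ and $G$ of $(U_j)_{j\in J}$, where $I,J$ are finite sets at distance at least $k$.

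**Definition.** The sequence is *$\widetilde\rho$-mixing* if $\widetilde\rho(k)<1$ for some $k\ge1$.

For a Markov chain this condition gives a spectral gap, and our exponential bound (Lemma 6) is of a known type: see Lezaud [14], Paulin [15], and Jiang, Sun and Fan [10]. Elementary proofs of related bounds are given by Huang and Li [8] and Kachaiev [11]. Our proof uses the tilted transition operator from this literature, together with a discrete-time version of an argument of Gao, Guillin and Wu [6, Section 2.1].

## 2. The Model, the Notation, Some Definitions

Fix $d>0$ and put $U_j=X_{jd}$. Let $X^x$ be the solution started at $x$, and set

$$\mu_d(x)=EX_d^x-x,\qquad \sigma_d^2(x)=\operatorname{Var}X_d^x .$$

The observations form a Markov chain, with

$$U_{j+1}-U_j=\mu_d(U_j)+\sigma_d(U_j)Y_j .$$

The standardized innovation $Y_j$ is a fixed function of $(U_j,U_{j+1})$. Given $U_0,\dots,U_j$, it has mean $0$ and variance $1$. In [1] the $Y_j$ are assumed Gaussian. We assume this only where we say so.

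The kernel $K$ is a bounded, strictly positive probability density, with $\int z^2K(z)\,dz<\infty$ and $|z|K(z)\to0$ as $|z|\to\infty$. (Bounded variation, also assumed in [1], will not be needed.) The bandwidths satisfy $h_n\to0$ and $nh_n\to\infty$. The estimate is

$$\mu_{d,n}(x)=\frac{\sum_j K_j(x)\,(U_{j+1}-U_j)}{\sum_j K_j(x)},\qquad K_j(x)=K\Big(\frac{x-U_j}{h_n}\Big),$$

where $\sum_j$ always runs over $0\le j<n$.

The assumptions are those of [1].

**(A.1)** $(U_j)$ is strictly stationary and $\widetilde\rho$-mixing.

**(A.2)** $EX_0^2<\infty$.

**(A.3)** $K$ is Lipschitz of some order $\nu\in(0,1]$.

**(A.4)** $\mu$ and $\sigma$ are Lipschitz with constant $c$, and hence of linear growth.

**(A.5)** $f$ is bounded, and $f\ge\gamma_n>0$ on $C_n=[-c_n,c_n]$, where $c_n\to\infty$.

**(A.6)** $f$ has bounded first and second derivatives.

Finally, define

$$\lambda_n=\min_{x\in C_n}\frac{f(x)}{1+\sigma_d^2(x)} .$$

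The argument in [1] takes $\mu_d$ and $\sigma_d$ to be bounded. We need neither bound. When $\sigma_d$ is bounded, $\lambda_n$ is at least a constant multiple of $\gamma_n$.

## 3. Main Results

The theorem of [1] asserts that (A.1)–(A.6), $h_n=o(\gamma_n)$ and

$$\frac{n^{1-\xi}h_n}{\log n}\to\infty\quad\text{for some }\xi\in(0,1/2)\tag{3.1}$$

imply

$$\sup_{x\in C_n}|\mu_{d,n}(x)-\mu_d(x)|\to0\quad\text{a.s.}\tag{3.2}$$

We call this *the printed statement*. The correction inserts $\lambda_n$ into (3.1).

**Theorem 1.** *Assume (A.1)–(A.6) and $h_n=o(\gamma_n)$. Then (3.2) holds if*

$$\frac{n^{1-\xi}h_n\lambda_n}{\log n}\to\infty\quad\text{for some }\xi>0.\tag{3.3}$$

*If the $Y_j$ are Gaussian, then (3.3) may be weakened to $nh_n\lambda_n/(\log n)^{3/2}\to\infty$.*

**Theorem 2.** *Assume (A.1)–(A.6), $h_n=o(\gamma_n)$ and $\inf\sigma>0$. If the convergence in (3.2) holds, even just in probability, then $nh_n\lambda_n\to\infty$.*

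**Corollary 3.**

*(a) The printed statement is false. A counterexample with Gaussian innovations is given by $dX_t=-X_t\,dt+\sqrt2\,dW_t$, the Gaussian kernel, $h_n=n^{-2/3}$ and $c_n=\sqrt{\log n}$.*

*In the remaining parts, assume (A.1)–(A.6).*

*(b) Suppose that $0<\inf\sigma\le\sup\sigma<\infty$, $h_n=n^{-\tau}$ and $\min_{C_n}f\asymp n^{-a}$, where $0<a<\tau<1$. Then (3.2) holds if and only if $a+\tau<1$.*

*(c) The printed statement is true for bandwidths $h_n\ge n^{-\tau}$ with $\tau<3/8$. If $\sigma_d$ is bounded, $\tau<1/2$ suffices.*

*(d) For every bandwidth satisfying (3.1), conclusion (3.2) holds provided $c_n\to\infty$ slowly enough.*

**Remark.** The argument in [1] breaks down in its first lemma. There, deviation probabilities at level $\varepsilon$ are replaced by probabilities at level $\varepsilon n^\alpha/3$ with $\alpha>1$, and summability of the latter does not give convergence to zero.

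Adding boundedness of $\mu_d$ and $\sigma_d$ does not remove the obstruction. For any admissible diffusion with $\inf\sigma>0$, take $h_n=n^{-2/3}$ and choose $c_n$, for large $n$, so that $\gamma_n=\min_{C_n}f=n^{-1/2}$. The printed conditions on $h_n$ hold, but Theorem 2 rules out (3.2).

**Remark.** The role of $nh_nf(x)$ as a local sample size is familiar; see for example [17]. Theorems 1 and 2 leave undecided the narrow range where $nh_n\lambda_n\to\infty$ too slowly for Theorem 1. We do not treat the corollary of [1], in which $d\to0$.

## 4. Preliminary Results

For $\varepsilon\in(0,1)$ put

$$S_n(x)=\sum_jK_j(x)\{U_{j+1}-U_j-\mu_d(x)-\varepsilon\}.$$

Since $K>0$,

$$\mu_{d,n}(x)-\mu_d(x)<\varepsilon\iff S_n(x)<0.\tag{4.1}$$

In this section we assume (A.1)–(A.6) and $h_n=o(\gamma_n)$, and write $h=h_n$. The letter $C$ denotes positive constants that may change from line to line and depend on neither $n$ nor $x$.

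**Lemma 4.** *The functions $\mu_d$ and $\sigma_d$ are Lipschitz.*

*Proof.* By Itô's formula, $\phi(t)=E(X_t^x-X_t^y)^2$ satisfies $\phi(t)\le(x-y)^2+(2c+c^2)\int_0^t\phi$. Gronwall's lemma gives $\|X_d^x-X_d^y\|_2\le C|x-y|$. The mean and the standard deviation are $1$-Lipschitz functionals on $L^2$. ∎

For $x\in C_n$ we abbreviate $K_j=K_j(x)$ and set

$$p=hf(x),\qquad s=\sqrt{1+\sigma_d^2(x)},\qquad H=K_0\{1+|\mu_d(U_0)-\mu_d(x)|+\sigma_d(U_0)\}.$$

**Lemma 5.** *Uniformly in $x\in C_n$,*

$$EK_0=(1+o(1))p,\qquad E\big[K_0|\mu_d(U_0)-\mu_d(x)|\big]=o(p),\qquad H\le Cs,\qquad EH\le Csp .$$

*Proof.* Let $D=|U_0-x|$. Since $f$ is bounded and Lipschitz,

$$|EK_0-p|+E[K_0D]\le h\int K(z)\big\{|f(x-hz)-f(x)|+h|z|f(x-hz)\big\}dz\le Ch^2 ,$$

and $h^2/p\le h/\gamma_n\to0$. Also $K_0D\le h\sup_z|z|K(z)\le C$. By Lemma 4, $|\mu_d(U_0)-\mu_d(x)|\le CD$ and $H\le CK_0(s+D)$. All four claims follow, since $s\ge1$. ∎

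**Lemma 6.** *There is $\kappa>0$, depending only on the mixing coefficients, with the following property. Let $b,m>0$, and let $Z_j=\varphi(U_j,U_{j+1})$ satisfy*

$$Z_0\le b,\qquad EZ_0\le-m,\qquad EZ_0^2\le bm .$$

*Then $P\big(\sum_jZ_j\ge-nm/4\big)\le e^{-\kappa nm/b}$.*

*Proof.* Choose $k$ with $\rho=\widetilde\rho(k)<1$, and put $\ell=k+1$ and $\delta=1-\rho^2$. The pairs $V_j=(U_j,U_{j+1})$ form a stationary Markov chain. Let $\pi$ be its marginal law and $\|\cdot\|$ the norm of $L^2(\pi)$. Put $Qg(v)=E[g(V_\ell)\mid V_0=v]$. By mixing,

$$\operatorname{Var}_\pi Qg=\operatorname{Cov}\big(Qg(V_0),g(V_\ell)\big)\le\rho\sqrt{\operatorname{Var}_\pi Qg\;\operatorname{Var}_\pi g}.$$

Hence

$$\operatorname{Var}_\pi Qg\le\rho^2\operatorname{Var}_\pi g,\qquad\text{that is,}\qquad\|Qg\|^2\le\|g\|^2-\delta\operatorname{Var}_\pi g.\tag{4.2}$$

Let $y=(\varphi+m/2)/(2b)$. The hypotheses give $m\le b$, and then $y\le1$ and $\pi(y^2)\le m/(4b)\le-\pi(y)$. Write a bounded function $g$ as $a+g_0$ with $a=\pi(g)$. Then

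$$yg^2=a^2y+2ayg_0+yg_0^2\le a^2(y+y^2)+2g_0^2,$$

so $\pi(yg^2)\le2\operatorname{Var}_\pi g$.

For bounded $u$ define $Tu=Qg$, where $g=e^{\delta y/4}u$. By (4.2),

$$\|Tu\|^2\le\pi\big((1-\delta y/2)g^2\big)\le\pi\big(e^{-\delta y/2}g^2\big)=\|u\|^2 .$$

The Markov property now gives, for every $r\ge0$,

$$E\exp\Big(\frac\delta4\sum_{i=1}^ry(V_{i\ell})\Big)=\pi(T^r1)\le1 .$$

Split $\{0,\dots,n-1\}$ into residue classes modulo $\ell$. By stationarity and convexity of the exponential, $E\exp\big(\frac{\delta}{4\ell}\sum_jy(V_j)\big)\le1$. The event in the lemma is $\{\sum_jy(V_j)\ge nm/(8b)\}$, so Markov's inequality gives the claim with $\kappa=\delta/(32\ell)$. ∎

These three lemmas suffice for Theorem 1 in the Gaussian model of [1]. The next one removes the Gaussian assumption, and is also used for Theorem 2 and Corollary 3.

**Lemma 7.** *We have $\sigma_d>0$ and $C^{-1}\inf\sigma\le\sigma_d\le C\sup\sigma$. For each $q\ge2$, the conditional moment $E(|Y_0|^q\mid U_0)$ is bounded by a constant.*

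*Proof.* We use two standard facts [12]. The moments of $X_t^x$ are bounded on $0\le t\le d$ for each $x$. Also, by the Burkholder–Davis–Gundy and Minkowski inequalities, $\|\int_0^tG\,dW\|_q^2\le C\int_0^t\|G_r\|_q^2\,dr$ for continuous adapted $G$, with $C$ depending only on $q$.

Put $a_t=EX_t^x$, $R_t=X_t^x-a_t$ and $\beta=\int_0^d\sigma^2(a_t)\,dt>0$. Then

$$R_t=\int_0^t\{\mu(X_r^x)-E\mu(X_r^x)\}\,dr+\int_0^t\sigma(X_r^x)\,dW_r .$$

The two integrands have $L^q$ norms at most $2c\|R_r\|_q$ and $\sigma(a_r)+c\|R_r\|_q$. So $\|R_t\|_q^2\le C\beta+C\int_0^t\|R_r\|_q^2\,dr$ for $t\le d$, and Gronwall's lemma gives $\|R_d\|_q^2\le C\beta$.

In the other direction, Itô's formula shows that $v(t)=ER_t^2$ satisfies

$$v'(t)=2E\big[R_t\{\mu(X_t^x)-\mu(a_t)\}\big]+E\sigma^2(X_t^x)\ge\tfrac12\sigma^2(a_t)-(2c+c^2)v(t).$$

Thus $v(d)\ge\frac12e^{-(2c+c^2)d}\beta$. Altogether,

$$\beta/C\le\sigma_d^2(x)\le\|R_d\|_q^2\le C\beta .$$

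Given $U_0=x$, the variable $Y_0$ has the law of $R_d/\sigma_d(x)$, and the claims follow. ∎

## 5. Proof of the Main Results

### 5.1 Proof of Theorem 1

Put $M_n=2\sqrt{\log n}$ in the Gaussian case and $M_n=n^\xi$ otherwise. In both cases

$$\frac{nh\lambda_n}{M_n\log n}\to\infty.\tag{5.1}$$

Fix $\varepsilon\in(0,1)$. Constants may now depend on $\varepsilon$, and $n$ is taken large.

*One point.* For $x\in C_n$ let

$$Z_j(x)=K_j\{\mu_d(U_j)-\mu_d(x)-\varepsilon+\sigma_d(U_j)\min(Y_j,M_n)\}.$$

Since $E(\min(Y_0,M_n)\mid U_0)\le0$ and $E(Y_0^2\mid U_0)=1$, Lemma 5 gives

$$EZ_0\le-\varepsilon p/2,\qquad Z_0\le HM_n\le CsM_n,\qquad EZ_0^2\le E\big[H^2(1+|Y_0|)^2\big]\le Cs^2p .$$

Apply Lemma 6 with $m=\varepsilon p/2$ and $b=Cs^2M_n$. We have $p\ge p/s^2\ge h\lambda_n$, so $nm/4\ge1$ and

$$P\Big(\sum_jZ_j(x)\ge-1\Big)\le\exp\Big(-\frac{nh\lambda_n}{CM_n}\Big).\tag{5.2}$$

By (5.1), this bound decays faster than every power of $n$.

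*All points.* We have $2c_n\gamma_n\le\int f=1$ and $\gamma_n\ge h\ge1/n$, so $c_n\le n$. Choose a grid $G_n\subset C_n$ of at most $Cn^{1+4/\nu}$ points such that every point of $C_n$ is within $n^{-4/\nu}$ of the grid.

The series $\sum_{i\ge2}P(|U_i|>i)$ converges by (A.2). The series $\sum_{i\ge2}P(|Y_i|>M_i)$ converges by the Gaussian tail bound, or by Lemma 7 with $q>1/\xi$. Since $M_n$ increases to infinity, these facts, (5.2) and the Borel–Cantelli lemma show that almost surely, for all large $n$,

$$\max_{j\le n}|U_j|\le n,\qquad\max_{j<n}|Y_j|\le M_n,\qquad\max_{x\in G_n}\sum_jZ_j(x)<-1 .$$

For such $n$ the truncation has no effect, so $S_n<-1$ on $G_n$. Moreover, the terms in braces in the definition of $S_n$ are bounded by $Cn$ on $C_n$. If $x\in C_n$ and $x'$ is a nearest grid point, then (A.3) and Lemma 4 give

$$|S_n(x)-S_n(x')|\le Cn^2\big(|x-x'|/h\big)^\nu+Cn|x-x'|\le C/n .$$

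Hence, almost surely, $S_n<0$ on all of $C_n$ for large $n$. By (4.1), $\mu_{d,n}-\mu_d<\varepsilon$ on $C_n$.

The same argument, with the signs of $U_{j+1}-U_j$, $\mu_d$ and $Y_j$ reversed, gives $\mu_d-\mu_{d,n}<\varepsilon$. Letting $\varepsilon\to0$ along a sequence proves (3.2). ∎

### 5.2 Proof of Theorem 2

Suppose that $nh\lambda_n\le A<\infty$ along a subsequence, and work along it. The function $nhf/(1+\sigma_d^2)$ is continuous, its minimum on $C_n$ is at most $A$, and its value at $0$ tends to infinity. So for large $n$ it equals $A$ at some point $x=x_n\in C_n$. At this point $np=As^2$.

Put $\zeta_j=s^{-2}K_j\sigma_d(U_j)Y_j$ and $N_n=\sum_j\zeta_j$. Then

$$N_n=\{\mu_{d,n}(x)-\mu_d(x)\}\,s^{-2}\sum_jK_j-s^{-2}\sum_jK_j\{\mu_d(U_j)-\mu_d(x)\}.$$

By Lemma 5, $s^{-2}\sum_jK_j$ is bounded in $L^1$, and the last term tends to $0$ in $L^1$. The assumed convergence therefore gives $N_n\to0$ in probability.

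Next we bound $EN_n^4$. Since $|\zeta_0|\le s^{-2}H|Y_0|$, Lemmas 5 and 7 give $nE\zeta_0^2\le C$ and $nE\zeta_0^4\le C$. Iterating (4.2) gives

$$|\operatorname{Cov}(\zeta_0^2,\zeta_j^2)|\le\rho^{\lfloor j/\ell\rfloor}E\zeta_0^4 .$$

The $\zeta_j$ are martingale differences, so Burkholder's inequality [4] gives $EN_n^4\le CE(\sum_j\zeta_j^2)^2$ with an absolute constant. Thus

$$EN_n^4\le C\{(nE\zeta_0^2)^2+nE\zeta_0^4\}\le C .$$

It follows that $N_n^2$ is uniformly integrable, and so $EN_n^2\to0$.

However, for $|u-x|\le h$ and large $n$,

$$K\Big(\frac{x-u}h\Big)\ge\min_{[-1,1]}K>0,\qquad f(u)\ge\frac{f(x)}2,\qquad\sigma_d(u)\ge\frac{\sigma_d(x)}2\ge\frac sC .$$

Here we used $h=o(\gamma_n)$, Lemma 4, and $\inf\sigma_d>0$ from Lemma 7. Integrating over these $u$ gives

$$EN_n^2=nE\zeta_0^2\ge\frac{np}{Cs^2}=\frac AC>0,$$

a contradiction. ∎

### 5.3 Proof of Corollary 3

(a) Here $f$ is the standard normal density, and

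$$U_{j+1}=\theta U_j+\sqrt{1-\theta^2}\,Y_j,\qquad\theta=e^{-d},$$

with independent standard normal $Y_j$. The kernel conditions, including bounded variation, hold. So do (A.2)–(A.6), with $\gamma_n=f(c_n)=(2\pi n)^{-1/2}$. Also $h_n=o(\gamma_n)$, and (3.1) holds with $\xi=1/4$.

To check (A.1), put $w=(1-\theta)/(1+\theta)$. The covariances $\theta^{|j|}$ are the Fourier coefficients of $(1-\theta^2)/|1-\theta e^{it}|^2$, which takes values in $[w,1/w]$. Hence, for every finite linear combination,

$$w\sum a_i^2\le\operatorname{Var}\sum a_iU_i\le w^{-1}\sum a_i^2 .$$

If $F=\sum_{i\in I}a_iU_i$ and $G=\sum_{i\in J}b_iU_i$ have variance $1$ and $I\cap J=\emptyset$, then

$$2-2\operatorname{corr}(F,G)=\operatorname{Var}(F-G)\ge w\Big(\sum a_i^2+\sum b_i^2\Big)\ge2w^2 .$$

By the theorem of Kolmogorov and Rozanov [13], the maximal correlation between square-integrable functions of two jointly Gaussian vectors equals the maximal correlation between linear functions of them. Therefore $\widetilde\rho(1)\le1-w^2<1$.

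All hypotheses of the printed statement are thus satisfied. But $nh_n\lambda_n\le nh_nf(c_n)\le n^{-1/6}\to0$, so (3.2) fails by Theorem 2.

(b) Take $\gamma_n=\min_{C_n}f$, so that $h_n=o(\gamma_n)$. By Lemma 7, $\sigma_d$ is bounded, so $nh_n\lambda_n\asymp n^{1-\tau-a}$. Apply Theorem 1 if $a+\tau<1$ and Theorem 2 otherwise.

(c) Recall that $\gamma_n\ge h_n$ for large $n$. If $\sigma_d$ is bounded, then $nh_n\lambda_n\ge nh_n^2/C\ge n^{1-2\tau}/C$.

In general, Lemma 4 gives $1+\sigma_d^2\le Cc_n^2$ on $C_n$, while $\frac23\gamma_nc_n^3\le EX_0^2$. So $\lambda_n\ge\gamma_n^{5/3}/C$ and $nh_n\lambda_n\ge n^{1-8\tau/3}/C$. In each case (3.3) holds for the stated range of $\tau$.

(d) The function $f/(1+\sigma_d^2)$ is positive and continuous. If $c_n\to\infty$ slowly enough, then $\lambda_n\ge\max(n^{-\xi/2},h_n^{1/2})$ for large $n$. With $\gamma_n=\min_{C_n}f\ge\lambda_n$ we have $h_n=o(\gamma_n)$, and (3.3) holds with $\xi/2$ in place of $\xi$. ∎
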